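# THE LEAST BIAS OF A SEQUENTIALLY SAMPLED SCENARIO TREE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. This paper determines where a sampled scenario tree should branch, for dynamic stochastic programmes with Brownian data, smooth concave rewards and a strongly convex adjustment cost, under a differentiability condition at the optimum. Trees are grown forwards in time by conditionally independent sampling, with arbitrary data-dependent branching times and weights. Decisions may be revised at any instant. The least bias of the sample optimal value with $N$ scenarios is shown to be $(\tfrac32Y_0+o(1))/\log_2N$, where $Y$ is a nonnegative supermartingale generated by the volatility of the nonanticipativity multiplier. Binary trees driven by $Y$ approach this constant. The corresponding constant for trees of fixed shape is also found, and it can be larger by any factor. For a simple trading problem the best tree with $2^n$ scenarios is found exactly.

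## 1. INTRODUCTION

This paper concerns the best use of a given number of scenarios in a dynamic stochastic programme, that is, one whose data evolve in real time. Dempster [4] proposed that the growth of the sample tree be guided by the *expected value of perfect information* (EVPI) supermartingale, or by a marginal version built from the nonanticipativity multipliers (see also [5]). His proposal suggests a question which does not seem to have been asked. *Which sequential way of spending $N$ scenarios is best, and is it governed by a supermartingale?* We judge a tree by the bias of its optimal value, which is known to be one-sided [4, 13, 14].

Earlier work on tree size mostly fixes the number of stages and lets the branching numbers grow. Shapiro [18] and Reaiche [16] bound the sample complexity from above and below. Keutchayan, Munger and Gendreau [9] design trees from problem-dependent error bounds, and Pflug and Pichler [15] choose branching numbers to optimize a bound on the nested distance. In continuous time, Kuhn [10] gives an approximation scheme and Javeed and Milz [8] bound the sampling error of a discretized Bellman recursion. Here we minimize the bias itself, over trees whose shape may depend on the data, and obtain its sharp asymptotic constant for each problem in a class.

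The nearest analogues lie outside stochastic programming. Bank, Dolinsky and Rásonyi [2] value a fixed window of foresight for a trader with quadratic costs. Fukasawa [6] finds asymptotically best hedging dates. Guo and Kostina [7] show that a Wiener process is best coded one bit at a time, which parallels the optimality of binary branching below.

Section 2 introduces a marginal value of foresight $\rho^2$ and the supermartingale $Y$, which is the largest solution of
$$Y_t=\mathbb E\Big\{\int_t^1 2\rho_s\sqrt{Y_s}\,ds\,\Big|\,\mathcal F_t\Big\}.$$
Section 3 defines sequential sampling schemes and proves a sharp inequality between the foresight which a tree grants and its entropy. Sections 4 and 5 evaluate the bias. The main result is Theorem 4 in §6. Under assumptions (A1)–(A3) below, and if $Y_0>0$, it shows that the least number of scenarios with which such a scheme achieves bias $\varepsilon$ is
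$$2^{(3Y_0/2+o(1))/\varepsilon}.$$
Up to a regularization, the best rule splits scenarios into equal halves, and each scenario uses up its remaining splits at the relative rate $\rho_t/\sqrt{Y_t}$. Section 7 shows, for the cost $|u|^2/2$, that if decisions are also frozen between branching dates then three branches per node make the two first order errors cancel. Section 8 treats a financial example and §9 concludes.

We now state the problem. Let $\omega$ be a vector Brownian motion on $[0,1]$ with augmented filtration $(\mathcal F_t)$. A *decision process* is a progressive $\mathbb R^k$-valued process $u$ with $\mathbb E\int_0^1|u_t|^2dt<\infty$. It moves the *position* $x_t:=\int_0^tu_s\,ds$. We consider
$$\text{(SP)}\qquad \pi:=\sup_u\mathbb E\,J(\omega,u),\qquad J(\omega,u):=\int_0^1[f_t(x_t)-\psi_t(u_t)]\,dt+g(x_1).$$
The functions $f$ and $\psi$ may depend progressively on the whole data history, and $g$ is $\mathcal F_1$-measurable. We assume the following for some constant $L$.

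**(A1)** The rewards $f_t$ and $g$ are concave with $L$-Lipschitz gradients. The cost $\psi_t$ is closed, proper and $1/L$-strongly convex. It may take the value $+\infty$, which allows convex constraints on $u_t$.

**(A2)** Let $h_t(q):=\sup_u[q\cdot u-\psi_t(u)]$. At the origin, $f$, $g$ and $h$ have integrable values and square integrable gradients, with respect to $dt\otimes\mathbb P$.

By (A1), $\nabla h_t$ is $L$-Lipschitz. The remaining assumption (A3) is stated in §2, and all three are in force throughout. Adapted processes are taken in versions which are functions of the path to date, and time integrals without limits are over $[0,1]$.

## 2. THE IMPORTANCE SUPERMARTINGALE

By strong concavity (SP) has a unique solution $u^*$, with position $x^*$. Put
$$y_t:=\nabla g(x_1^*)+\int_t^1\nabla f_s(x_s^*)\,ds,\qquad q_t:=\mathbb E\{y_t|\mathcal F_t\},$$
$$m_t:=\mathbb E\{y_0|\mathcal F_t\}=m_0+\int_0^tZ_s\,d\omega_s .$$
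The first order condition is $u_t^*=\nabla h_t(q_t)$. The martingale difference $y_t-q_t=m_1-m_t$ is the multiplier on the nonanticipativity constraint. These facts are classical [1, 3, 17].

For any decision path $u$ let
$$\Gamma(u):=\int[y_t\cdot(u_t-u_t^*)-\psi_t(u_t)+\psi_t(u_t^*)]\,dt .$$
Linearizing $f$ and $g$ at $x^*$ and using Fubini's theorem, we have along each path
$$\Gamma(u)-\frac L2\Big(|x_1-x_1^*|^2+\int|x_t-x_t^*|^2dt\Big)\le J(\omega,u)-J(\omega,u^*)\le\Gamma(u).\tag{1}$$
If extra information gives the multiplier the conditional mean $e$, the best linearized gain at time $t$ is
$$\Phi_t(e):=\max_u\,[(q_t+e)\cdot(u-u_t^*)-\psi_t(u)+\psi_t(u_t^*)]=h_t(q_t+e)-h_t(q_t)-e\cdot u_t^* .\tag{2}$$
The maximizer is $u_t^*+\nabla\Phi_t(e)$, and $|\nabla\Phi_t(e)|\le L|e|$.

**(A3)** For almost every $(t,\omega)$, the map $\nabla h_t$ is differentiable at $q_t$, with derivative $Q_t$.

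This holds if $\psi_t$ is finite and $C^2$. By Rademacher's theorem it also holds if $\psi$ is deterministic and each $q_t$, $t>0$, has a density. Define
$$\rho_t:=\big(\tfrac12\operatorname{tr}Z_t'Q_tZ_t\big)^{1/2},$$
where prime denotes transpose. Then $\mathbb E\int\rho^2dt<\infty$. Informally, seeing a short time $\delta$ ahead earns $\rho_t^2\delta$ per unit time. Thus $\rho$ plays the part of the marginal EVPI of [4], but it measures the volatility of the multiplier rather than its size.

A *branching density* is a progressive process $\lambda\ge0$ with $\int\lambda\,dt\le1$ along every path. We read $0/0$ as $0$.

We shall use the following fact twice. Let $D$ be a nonnegative continuous supermartingale with constant $D_0$, and let $A$ be adapted, right continuous and nondecreasing with values in $[0,c]$. Then
$$\mathbb E\int_{(0,1]}D\,dA\le cD_0 .\tag{3}$$
Indeed, the integral is at most $\int_0^cD_{\tau(z)\wedge1}\,dz$, where $\tau(z):=\inf\{t:A_t\ge z\}$, and optional stopping applies.

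**Theorem 1.** *For $\zeta\ge0$ the equation*
$$Y_t=\zeta+\mathbb E\Big\{\int_t^12\rho_s\sqrt{Y_s}\,ds\,\Big|\,\mathcal F_t\Big\}\tag{4}$$
*has a largest nonnegative $dt\otimes\mathbb P$-integrable solution $Y^\zeta$. It is a continuous supermartingale, and it decreases to $Y:=Y^0$ as $\zeta\downarrow0$. For $\zeta>0$ put*
$$R_t:=\exp\Big(-\int_0^t\frac{\rho_s\,ds}{\sqrt{Y^\zeta_s}}\Big),\qquad \lambda^\zeta:=\frac{\rho R}{\sqrt{Y^\zeta}},\qquad D:=\frac{Y^\zeta}{R^2}.$$
*Then $\lambda^\zeta$ is a branching density, $D$ is a positive continuous local martingale, and*
$$Y_0^\zeta-\sqrt{\zeta Y_0^\zeta}\le\mathbb E\int\rho\sqrt D\,dt=\mathbb E\int\frac{\rho^2}{\lambda^\zeta}\,dt\le Y_0^\zeta .\tag{5}$$
*Moreover $Y_0=\inf_\lambda\mathbb E\int\rho^2/\lambda\,dt$, the infimum being over branching densities.*

**Proof.** We use monotone iteration (cf. [11]). Write $FY$ for the right side of (4), and $\bar FY$ for the same expression with $\rho^2+Y$ in place of $2\rho\sqrt Y$. Both maps are monotone and $F\le\bar F$. The map $\bar F$ is a contraction in the norm $\mathbb E\int e^{2t}|Y_t|\,dt$, so its fixed point $\bar Y$ dominates every $Y$ with $Y\le FY$. The iterates $F^j\bar Y$ therefore decrease to a solution which dominates all such $Y$. It follows that $Y^\zeta$ is monotone in $\zeta$. Its limit as $\zeta\downarrow0$ solves (4) with $\zeta=0$ and dominates $Y^0$, so it equals $Y^0$. By (4), $Y^\zeta$ is a continuous supermartingale whose values at stopping times are uniformly integrable.

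Let $\zeta>0$. Then $\int\lambda^\zeta dt=1-R_1\le1$ and $\rho^2/\lambda^\zeta=\rho\sqrt D$. The product rule shows that $D$ and
$$Y^\zeta_t/R_t+\int_0^t\rho_s\sqrt{D_s}\,ds$$
are local martingales. Now $Y^\zeta/R=\sqrt{Y^\zeta D}$, and $\mathbb ED_\tau\le D_0=Y_0^\zeta$ for every stopping time $\tau$. By Cauchy–Schwarz, the values of $Y^\zeta/R$ at stopping times are also uniformly integrable. Removing the localization gives
$$\mathbb E\int\rho\sqrt D\,dt=Y_0^\zeta-\mathbb E\sqrt{\zeta D_1},$$
which implies (5).

Finally, any branching density satisfies $\rho^2/\lambda\ge2\rho\sqrt D-D\lambda$. By (3) and (5), $\mathbb E\int\rho^2/\lambda\,dt\ge Y_0^\zeta-2(\zeta Y_0^\zeta)^{1/2}$. Let $\zeta\downarrow0$ here and in (5). $\square$

Put $\bar\rho_t:=(\mathbb E\rho_t^2)^{1/2}$. Cauchy–Schwarz and the choice $\lambda\propto\bar\rho$ give
$$\mathbb E\Big(\int\rho\,dt\Big)^2\le Y_0\le\Big(\int\bar\rho\,dt\Big)^2 .\tag{6}$$
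In particular $Y_0>0$ unless $\rho$ vanishes almost everywhere.

## 3. SEQUENTIALLY SAMPLED TREES

A *sequential scheme* uses a filtration $(\mathcal G_t)$ satisfying the usual conditions, independent $(\mathcal G_t)$-Brownian motions $B^1,B^2,\dots$, and stopping times $0=\tau_1\le\tau_2\le\cdots$. A finite random number $K$ of these times are less than 1.

Scenario 1 is $\omega^1:=B^1$ and starts with weight 1. At each time $\tau_l<1$, $l\ge2$, a parent $j<l$ and a fraction $p\in(0,1)$ are chosen $\mathcal G_{\tau_l}$-measurably. The new scenario $\omega^l$ copies $\omega^j$ up to $\tau_l$ and then follows the increments of $B^l$. It takes the fraction $p$ of its parent's current weight. Simultaneous births are processed in order, so any branching degree is allowed.

A scheme may use the past of all scenarios, the solution of (SP) and any number of discarded pilot simulations. It may not use future increments of the scenarios it retains. It is *fixed* if all times, parents and fractions are deterministic.

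Let $w_t^l$ be the weight of scenario $l$ after the births up to and including time $t$, with $w_t^l=0$ for $t<\tau_l$. Let $l(t)$ be its ancestor at time $t$, found by following parents from $l$ until a scenario born by time $t$ is reached. The *sample problem* and its *bias* are
$$\hat\pi:=\sup\Big\{\sum_{l\le K}w_1^lJ(\omega^l,u^l):\ u^l\in L^2[0,1],\ u^l_t=u^{l(t)}_t\text{ a.e.}\Big\},\qquad\beta:=\mathbb E\hat\pi-\pi .$$

We study a tree through a tagged scenario, as in the spine method for branching processes [12]. Draw $I$ with $\mathbb P\{I=l|\mathcal G_1\}=w_1^l$, let $I_t$ be its ancestor at time $t$, and put
$$W_t:=w_t^{I_t},\qquad H_t:=\log_2(1/W_t),\qquad\mathcal H_t:=\mathcal G_t\vee\sigma(I_t).$$
Then $(\mathcal H_t)$ is a filtration, $H$ is nondecreasing and
$$\mathbb E\,2^{H_1}=\mathbb EK.\tag{7}$$
Since $\mathbb P\{I_s=l|\mathcal G_1\}=w_s^l$, we have for $t\le s$ and $\mathcal G_s$-measurable $X^l$
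$$\mathbb E\{X^{I_s}|\mathcal G_1,I_t\}=W_t^{-1}\sum_{l:\,l(t)=I_t}w_s^lX^l ,\tag{8}$$
whenever the left side exists. The right side is $\mathcal G_s\vee\sigma(I_t)$-measurable.

From now on the processes of §2 are evaluated along $\omega^I$, or along $\omega^l$ when they carry the superscript $l$. For $t\le s$ define
$$e_{t,s}:=\mathbb E\{m_s-m_t|\mathcal G_1,I_t\}.$$
This is the spurious drift of $m$ which the optimizer sees at the tagged node.

**Lemma 1.** *The path $\omega^I$ is an $(\mathcal H_t)$-Brownian motion. For each $t$, the process $s\mapsto e_{t,s}$ is a square integrable $(\mathcal H_s)$-martingale, $e_{t,s}=\mathbb E\{m_1-m_t|\mathcal G_s,I_t\}$, and*
$$\mathbb E\{e_{t,s}e_{t,s}'|\mathcal H_t\}=\mathbb E\Big\{\int_t^s\frac{W_r}{W_t}Z_rZ_r'\,dr\,\Big|\,\mathcal H_t\Big\}.\tag{9}$$

**Proof.** The conditional law of $I_t$ given $\mathcal G_1$ is $\mathcal G_t$-measurable. So $I_t$ and $\mathcal G_1$ are independent given $\mathcal G_t$, and the $B^l$ remain Brownian motions for $(\mathcal H_t)$. Lévy's theorem applies to $\omega^I=\sum_l\int_0^\cdot1_{\{I_s=l\}}dB_s^l$. Hence $m$ is an $(\mathcal H_t)$-martingale. Together with (8), this gives the second expression for $e_{t,s}$.

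Every scenario has positive weight, so the identity $dm=Z\,d\omega$ passes from the tagged scenario to all of them. By (8),
$$W_t\,e_{t,s}=\sum_{l(t)=I_t}w_s^l(m_s^l-m_t^l).$$
A birth leaves this sum unchanged. Therefore
$$e_{t,s}=\sum_l\int_t^s1_{\{l(t)=I_t\}}\frac{w_r^l}{W_t}Z_r^l\,dB_r^l .$$
The Itô isometry, and (8) with $X^l=w_r^lZ_r^l(Z_r^l)'$, give (9) and square integrability. $\square$

Thus an innovation at time $s$ is foreseen at time $t$ with strength $W_s/W_t$. The next lemma says that a tree can reduce the total of this foresight only by spending entropy.

**Lemma 2.** *Let $0\le t<t+\delta\le1$ and $a_s:=\int_t^s(W_s/W_r)\,dr$. Let $z,\theta\ge0$ be $\mathcal H_t$-measurable, with $z$ square integrable and $\theta$ bounded. Then*
$$\mathbb E\Big[z^2\int_t^{t+\delta}a_s\,ds\Big]\ge\mathbb E\Big[z\theta\delta-\frac{\theta^2}6\,(3+H_{t+\delta}-H_t)\Big].\tag{10}$$

**Proof.** Condition on $\mathcal G_1$ and $I_t$, so that the tagged scenario performs a random walk down a known finite tree. The conditional inequality is trivial if $z=0$. Otherwise put $c:=\theta/z$ and $\Psi_s:=\frac12(a_s-c)^2$.

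Between births $a$ grows at unit rate, so $d\Psi=(a-c)\,ds$. Since $\Psi_t=c^2/2$ and $\Psi_{t+\delta}\ge0$,
$$\int_t^{t+\delta}a_s\,ds\ge c\delta-\frac{c^2}2-\sum(\text{jumps of }\Psi).\tag{11}$$
Here simultaneous births are counted one at a time.

Suppose the tagged scenario is split with fraction $p$. Then $a$ and $W$ are multiplied by $p$ with probability $p$, and by $1-p$ otherwise. With $v:=p(1-p)$, the new value of $a$ has mean $(1-2v)a$ and second moment $(1-3v)a^2$. The mean jump of $\Psi$ is therefore
$$2vac-\tfrac32va^2\le\tfrac23vc^2 .$$
The mean jump of $H$ is the binary entropy of $p$, which equals
$$1-\frac1{\ln2}\sum_{i\ge1}\frac{(1-2p)^{2i}}{2i(2i-1)}\ \ge\ 1-(1-2p)^2=4v .$$
So each mean jump of $\Psi$ is at most $c^2/6$ times that of $H$. Take means in (11) and multiply by $z^2$. $\square$

## 4. EVALUATING THE BIAS

Divide $[0,1]$ into $T$ blocks $[t_j,t_{j+1})$, where $t_j:=j\delta$ and $\delta:=1/T$. For $t$ in block $j$ put
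$$e_t^\delta:=e_{t,t_{j+1}},\qquad a_t^\delta:=\int_{t_j}^t\frac{W_t}{W_r}\,dr\le\delta .$$
In particular $e^1$ and $a^1$ refer to a single block. Let
$$S:=\sum_lw_1^lJ(\omega^l,u^*(\omega^l))$$
be the sample value of the true optimal policy. Then $\hat\pi\ge S$, and $\mathbb ES=\pi$ by Lemma 1.

**Theorem 2.** *For every sequential scheme,*
$$\mathbb E\int\Phi_t(e_t^\delta)\,dt-o(\delta)\le\beta\le\mathbb E\int\Phi_t(e_t^1)\,dt,\tag{12}$$
$$\mathbb E\int\Phi_t(e_t^\delta)\,dt=\mathbb E\int\rho_t^2a_t^\delta\,dt+o(\delta).\tag{13}$$
*The terms $o(\delta)$ are uniform over all schemes as $\delta\to0$.*

**Proof.** We first show that the variables $|e_t^\delta|^2/\delta$ are uniformly integrable under $dt\otimes\mathbb P$, over all schemes and all $\delta$. Split $Z$ according to whether $|Z|\le\kappa$, and split $e^\delta$ correspondingly. By the Jensen and Burkholder inequalities, the first part has fourth moment $O(\kappa^4\delta^2)$. The second has squared $L^2(dt\otimes\mathbb P)$ norm at most $\delta\,\mathbb E\int|Z|^21_{\{|Z|>\kappa\}}dt$. Since $\kappa$ is arbitrary, uniform integrability follows.

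Let
$$\gamma_t(r):=\sup_{0<|e|\le r}|\nabla\Phi_t(e)-Q_te|/|e|,\qquad\gamma_t(0):=0 .$$
Then $\gamma\le2L$, and $\gamma_t(r)\to0$ almost everywhere as $r\to0$ by (A3). The law of $\gamma_t(r)$ does not depend on the scheme. Also $|e^\delta|\le r$ outside a set of measure $O(\delta/r^2)$. So $\gamma_t(|e_t^\delta|)\to0$ in measure, uniformly over schemes. Uniform integrability now gives
$$\mathbb E\int\Big(\big|\Phi_t(e_t^\delta)-\tfrac12e_t^\delta\cdot Q_te_t^\delta\big|+\big|\nabla\Phi_t(e_t^\delta)-Q_te_t^\delta\big|^2\Big)dt=o(\delta).\tag{14}$$
By (9),
$$\mathbb E\int\tfrac12e_t^\delta\cdot Q_te_t^\delta\,dt=\mathbb E\sum_j\iint_{t_j\le t\le s<t_{j+1}}\frac{W_s}{W_t}\,\tfrac12\operatorname{tr}(Z_s'Q_tZ_s)\,dt\,ds .$$
Replacing $Q_t$ by $Q_s$ turns the right side into $\mathbb E\int\rho^2a^\delta ds$. The error is at most
$$\mathbb E\int|Z_s|^2\int_{(s-\delta)^+}^s\|Q_t-Q_s\|\,dt\,ds .$$
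This is $o(\delta)$ by Lebesgue's differentiation theorem and dominated convergence, which proves (13).

For the upper bound in (12), fix the tree and a feasible family of decisions. Averaging $\Gamma$ over the scenarios through a node at time $t$ replaces $y_t$ by $q_t+e_t^1$. By (1) and (2),
$$\hat\pi-S\le\mathbb E\Big\{\int\Phi_t(e_t^1)\,dt\,\Big|\,\mathcal G_1\Big\}.$$

For the lower bound use $u:=u^*+v$ with $v_t:=\nabla\Phi_t(e_t^\delta)$. It is feasible because $u_t$ depends only on the tree and on $I_t$. Lemma 1 gives $\mathbb E[y_t\cdot v_t]=\mathbb E[(q_t+e_t^\delta)\cdot v_t]$, so $\mathbb E\Gamma(u)=\mathbb E\int\Phi_t(e_t^\delta)dt$.

It remains to control the quadratic term in (1). The variable $Q_se_s^\delta$ has mean zero given $\mathcal H_s$ and is known at the end of its block. Its values in different blocks are therefore orthogonal, and
$$\mathbb E\Big|\int_0^tQ_se_s^\delta\,ds\Big|^2\le L^2\delta\,\mathbb E\int|e_s^\delta|^2ds\le L^2\delta^2\,\mathbb E\int|Z_s|^2ds .$$
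With (14) this gives $\sup_t\mathbb E|x_t-x_t^*|^2=o(\delta)$, as required. $\square$

## 5. BINARY TREES DRIVEN BY A BRANCHING DENSITY

Let $\lambda$ be a branching density, let $\Lambda_t:=\int_0^t\lambda_s\,ds$, and let $n$ be a positive integer. In the scheme $\mathcal T(\lambda,n)$, each scenario splits into equal halves whenever its own clock $n\Lambda_t$ reaches a new positive integer before time 1. The tree has at most $2^n$ scenarios.

Write $\langle z\rangle$ for the fractional part of $z$. We use Fejér's lemma: if $\varphi$ is integrable and $\chi$ is bounded and measurable, then
$$\int\varphi(z)\chi(\langle nz\rangle)\,dz\to\int\varphi\,dz\int\chi\,dz .$$

**Theorem 3.** *If $\lambda\ge\alpha$ for a constant $\alpha>0$, then the bias $\beta_n$ of $\mathcal T(\lambda,n)$ satisfies*
$$\lim_{n\to\infty}n\beta_n=\frac32\,\mathbb E\int\frac{\rho_t^2}{\lambda_t}\,dt .$$

**Proof.** For $t<1$ we have $W_t=2^{-\lfloor n\Lambda_t\rfloor}$, so $W_s/W_t\le2^{1-\alpha n(s-t)}$. Fix $C\ge1$ and take $T:=\lceil n/C\rceil$, so that $C/2\le n\delta\le C$ for $n\ge C$. With $c:=2/(\alpha\ln2)$,
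$$na_s^1\le c,\qquad0\le n(a_s^1-a_s^\delta)\le c\,2^{-\alpha C\langle Ts\rangle/2}.$$
By Fejér's lemma,
$$\limsup_n\ n\,\mathbb E\int(|Z|^2+\rho^2)(a^1-a^\delta)\,ds=O(1/C).$$
Lemma 1 gives
$$\mathbb E\int|e^1-e^\delta|^2dt=\mathbb E\int|Z|^2(a^1-a^\delta)\,ds,\qquad\mathbb E\int|e^\delta|^2dt\le\mathbb E\int|e^1|^2dt=O(1/n).$$
Also $|\Phi_t(e)-\Phi_t(\tilde e)|\le L(|e|+|\tilde e|)|e-\tilde e|$. Theorem 2 and Cauchy–Schwarz therefore give
$$\limsup_n\ n\Big|\beta_n-\mathbb E\int\rho^2a^1ds\Big|=O(C^{-1/2}).$$
The left side does not depend on $C$, so it is zero.

Now fix a path and a time $s\in(0,1)$ at which $\Lambda$ has derivative $\lambda_s$. The time since the last split is $\langle n\Lambda_s\rangle/(n\lambda_s)+o(1/n)$, and it enters $a_s^1$ with weight 1. The $i$th earlier interval between splits enters with weight $2^{-i}$. Its length is $1/(n\lambda_s)+o(1/n)$, and is at most $1/(\alpha n)$. Hence
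$$na_s^1=\frac{1+\langle n\Lambda_s\rangle}{\lambda_s}+o(1).$$
Fejér's lemma in the variable $z=\Lambda_s$ replaces the fractional part by $\frac12$ in the time integral. The bound $na^1\le c$ justifies the limits in both $s$ and $\omega$. $\square$

## 6. THE LEAST POSSIBLE BIAS

Let $\beta_{\rm seq}(N)$ be the infimum of the bias over sequential schemes with $\mathbb EK\le N$. Let $\beta_{\rm fix}(N)$ be the infimum over fixed schemes with $K\le N$.

**Theorem 4.** *Under (A1)–(A3),*
$$\lim_{N\to\infty}\beta_{\rm seq}(N)\log_2N=\frac32\,Y_0,\qquad\lim_{N\to\infty}\beta_{\rm fix}(N)\log_2N=\frac32\Big(\int\bar\rho_t\,dt\Big)^2 .$$
*The first constant is approached by the trees $\mathcal T(\alpha+(1-\alpha)\lambda^\zeta,\lfloor\log_2N\rfloor)$ when $N\to\infty$ and then $\alpha,\zeta\downarrow0$. If $J(\omega,u^*)$ has finite variance, both limits also hold with $\mathbb E|\hat\pi-\pi|$ in place of the bias.*

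**Proof.** By Theorem 3 and (5), the stated trees have asymptotic constant at most $\frac32Y_0^\zeta/(1-\alpha)$. This gives the first upper bound. For the second, replace $\lambda^\zeta$ by $\bar\rho/\int\bar\rho\,dt$, or by 1 if $\bar\rho=0$.

For the lower bound take any scheme with $\mathbb EK\le N$ and put $n:=\log_2N$. Fix $\zeta,\kappa,C>0$ and use $T:=\lceil n/C\rceil$ blocks. All error terms below are uniform over schemes. With $D$ as in Theorem 1, the process $U:=D\wedge\kappa$ is a bounded continuous $(\mathcal H_t)$-supermartingale.

Put $z_0:=0$, and for $j\ge1$ let $z_j$ be the average of $\rho$ over block $j-1$. The step process equal to $z_j$ on block $j$ converges to $\rho$ in $L^2(dt\otimes\mathbb P)$. Since $na^\delta\le n\delta\le C$, Theorem 2 gives
$$n\beta\ge n\,\mathbb E\sum_jz_j^2\int_{t_j}^{t_{j+1}}a_s^\delta\,ds-o(1).$$
Apply Lemma 2 on block $j$ with $z=z_j$ and $\theta=3\sqrt{U_{t_j}}/n$. This yields
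$$n\beta\ge3\,\mathbb E\sum_jz_j\sqrt{U_{t_j}}\,\delta-\frac{9T}{2n}D_0-\frac3{2n}\mathbb E\sum_jU_{t_j}(H_{t_{j+1}}-H_{t_j})-o(1).\tag{15}$$
The first term tends to $3\,\mathbb E\int\rho\sqrt U\,dt$.

To bound the last sum write $H=H\wedge n+(H-n)^+$. The sum is then at most
$$\int_{(0,1]}U\,d(H\wedge n)+n\sup_{|s-t|\le\delta}|U_s-U_t|+\kappa(H_1-n)^+ .$$
The first term has mean at most $nD_0$ by (3). The second has mean $o(n)$, because $U$ is bounded and continuous. By (7), $\mathbb P\{H_1>n+r\}\le2^{-r}$, so the third has mean at most $\kappa/\ln2$. Hence
$$\liminf_{N\to\infty}\beta_{\rm seq}(N)\log_2N\ge3\,\mathbb E\int\rho\sqrt{D\wedge\kappa}\,dt-\frac32\Big(1+\frac3C\Big)Y_0^\zeta .$$
Let $\kappa,C\to\infty$ and then $\zeta\downarrow0$. By (5) the right side tends to $\frac32Y_0$.

In a fixed scheme, $I$ is independent of $\mathcal G_1$ and every scenario is Brownian. So $W$ is independent of $\omega^I$, and $\mathbb E\int\rho^2a^\delta dt=\mathbb E\int\bar\rho^2a^\delta dt$. Repeat the argument with $\bar\rho$ in place of $\rho$ and the constant $(\int\bar\rho\,dt)^2$ in place of $D$. This gives the second lower bound.

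Finally, $\hat\pi\ge S$ implies
$$\beta\le\mathbb E|\hat\pi-\pi|\le\beta+\mathbb E|S-\pi| .$$
For an integer $n$, split the root at time 0 into $n^3$ equally weighted independent copies of $\mathcal T(\lambda,n)$. The sample problem separates over the copies, so the bias is unchanged. Moreover $\operatorname{Var}S\le n^{-3}\operatorname{Var}J(\omega,u^*)$, so $\mathbb E|S-\pi|=o(1/n)$. The largest $n$ with $n^32^n\le N$ is asymptotic to $\log_2N$. $\square$

The lower bound shows that unequal weights, higher branching degrees and coordination between scenarios cannot improve the leading constant.

## 7. AGGREGATING THE DECISION DATES

The sample problems above keep all the decision dates of (SP), which is why $\mathbb E\hat\pi\ge\pi$. In practice decision dates are often merged, as in [4, §8]. This adds an error of the opposite sign, and the lower bound of Theorem 4 no longer applies.

Fix $b\ge2$ and split every scenario into $b$ equal parts at each time $t_j=j/T$, $0\le j<T$. Require $u$ to be constant on each block and common to the $b$ scenarios created by each split at its start. This is the usual $T$-stage sample problem. Call its value $\tilde\pi_T$.

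**Theorem 5.** *If $\psi_t(u)=|u|^2/2$, then*
$$\lim_{T\to\infty}T(\mathbb E\tilde\pi_T-\pi)=\Big(\frac1{b-1}-\frac12\Big)\,\mathbb E\int\rho_t^2\,dt .$$
*In particular the first order error vanishes for $b=3$, for all rewards satisfying (A1) and (A2).*

**Proof.** Here $u^*=q$ and $\rho^2=|Z|^2/2$. With $v:=u-q$,
$$\Gamma(u)=\int\big[(m_1-m_t)\cdot v_t-\tfrac12|v_t|^2\big]dt .$$
The decision on block $j$ must be measurable for $\mathcal K_j:=\mathcal G_1\vee\sigma(I_{t_j-})$, where $I_{0-}:=1$. So $\mathbb E\{\Gamma(u)|\mathcal G_1\}$ is maximized by taking $u$ on block $j$ to be the conditional mean, given $\mathcal K_j$, of the block average of $y$. For this choice, and $t$ in block $j$,
$$v_t=\xi_j-\mu_t+r_t,\qquad\xi_j:=\mathbb E\{m_1-m_{t_j}|\mathcal K_j\},\qquad\mu_t:=m_t-m_{t_j}.$$
The remainder $r_t$ is $\int_{t_j}^t\nabla f_s(x_s^*)ds$ minus the $\mathcal K_j$-conditional mean of its block average. It is $\mathcal H_{t_{j+1}}$-measurable and has norm $O(\delta)$ in $L^2(dt\otimes\mathbb P)$.

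Put $V_i:=\mathbb E\int_{t_i}^{t_{i+1}}|Z|^2dt$. Average the stochastic integral in the proof of Lemma 1 over the $b$ siblings. This gives $\xi_j=\sum_{0\le i<T-j}\xi_{j,i}$, where $\xi_{j,i}$ is a martingale increment over block $j+i$ and
$$\mathbb E|\xi_{j,i}|^2=b^{-i-1}V_{j+i}.$$
For fixed $i$ these increments are orthogonal in $j$, so they contribute $O(\delta b^{-i/2})$ to the $L^2$ norm of $\int_0^tv\,ds$. The values of $\mu$ in different blocks are orthogonal and contribute $O(\delta)$. The remainder also contributes $O(\delta)$. By (1),
$$\mathbb E\tilde\pi_T-\pi=\mathbb E\Gamma(u)+O(\delta^2).$$

In $\mathbb E[(m_1-m_t)\cdot r_t]$ we may replace $m_1$ by $m_{t_{j+1}}$. So the terms of $\mathbb E\Gamma(u)$ involving $r$ total $O(\delta^{3/2})$. Also
$$\mathbb E[(m_1-m_t)\cdot\mu_t]=0,\qquad\mathbb E[(m_1-m_t)\cdot\xi_j]=\mathbb E|\xi_j|^2-\mathbb E[\mu_t\cdot\xi_j].$$
Consequently
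$$\begin{aligned}\mathbb E\Gamma(u)&=\frac\delta2\sum_j\mathbb E|\xi_j|^2-\frac12\mathbb E\int|\mu_t|^2dt+o(\delta)\\&=\frac\delta2\sum_iV_i\,\frac{1-b^{-i-1}}{b-1}-\frac\delta2\,\mathbb E\int|Z_s|^2(1-\langle Ts\rangle)\,ds+o(\delta).\end{aligned}$$
The result follows from $\max_iV_i\to0$ and Fejér's lemma. $\square$

## 8. A FINANCIAL EXAMPLE

Let $\omega$ be scalar, and let an asset have price $P_t:=\int_0^t\sigma_s\,d\omega_s$, with $\sigma$ progressive and square integrable. A risk neutral investor buys at rate $u$ and pays a quadratic trading cost (cf. [2]). Thus $f=0$, $g(x)=P_1x$ and $\psi_t(u)=P_tu+u^2/2$, so that
$$J(\omega,u)=\int\big[(P_1-P_t)u_t-\tfrac12u_t^2\big]dt .$$
Here $u^*=0$, $\pi=0$, $\Phi_t(e)=e^2/2$ and $\rho^2=\sigma^2/2$. The EVPI process of [4] is
$$\eta_t=\tfrac12\mathbb E\Big\{\int_t^1(P_1-P_s)^2ds\,\Big|\,\mathcal F_t\Big\}=\mathbb E\Big\{\int_t^1(s-t)\rho_s^2\,ds\,\Big|\,\mathcal F_t\Big\}.$$
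Since $g$ is linear, the upper bounds in (1) and (12) are equalities. By (9), every sequential scheme has
$$\beta=\mathbb E\int\rho_t^2a_t^1\,dt .\tag{16}$$

**Theorem 6.** *In this example with $\sigma\equiv1$, every sequential scheme with $\mathbb EK\le N$ satisfies*
$$\beta\ge\frac{3\,\eta_0}{3+\log_2N}.$$
*For $N=2^n$ with an integer $n\ge1$, equality holds for the equally weighted binary tree which branches at the times $\frac2{n+3},\frac3{n+3},\dots,\frac{n+1}{n+3}$.*

**Proof.** We have $\eta_0=\frac14$ and $\beta=\frac12\mathbb E\int a^1dt$. By (7) and Jensen's inequality, $\mathbb EH_1\le\log_2N$. Lemma 2 on $[0,1]$, with $z=1$ and $\theta=3/(3+\log_2N)$, gives the bound.

For the stated tree, measure time in units of $1/(n+3)$. Then $a^1$ rises from 0 to 2, next rises $n-1$ times from 1 to 2, and finally rises from 1 to 3. Hence
$$\int a^1dt=\frac{2+\frac32(n-1)+4}{(n+3)^2}=\frac3{2(n+3)}.\qquad\square$$

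The best branching dates are evenly spaced, although $\eta_t=(1-t)^2/4$ falls steeply. Branching in proportion to EVPI means taking $\lambda_t=3(1-t)^2$. The tree $\mathcal T(\lambda,n)$ then makes no split after time $1-n^{-1/3}$, so by (16) its bias is at least $\frac14n^{-2/3}$. Proportional use of the full EVPI process thus misses even the optimal order $1/n$.

Sequential sampling can nevertheless save a great deal. Divide $[\frac12,1]$ into $\nu$ equal intervals, and let $\omega_{1/2}$ select one of them uniformly. Take $\rho=1$ on the selected interval and $\rho=0$ elsewhere, as when the date of a market-moving event is announced in advance. The density $\lambda=2\nu\rho$ and (6) give
$$Y_0=\frac1{4\nu^2},\qquad\Big(\int\bar\rho\,dt\Big)^2=\frac1{4\nu}.$$
By Theorem 4, a fixed tree needs $N^{\nu+o(1)}$ scenarios to match the least bias of sequential trees with $N$ scenarios.

## 9. CONCLUSION

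For the problems treated here, the idea in [4] of steering a tree by a supermartingale is asymptotically optimal among sequential schemes, provided the supermartingale is the process $Y$ of Theorem 1. The benefit of adapting the tree to the data appears in the exponent of the number of scenarios.

Like other optimal importance sampling rules, ours depends on the unknown solution, so $\rho$ and $Y$ would have to be estimated from pilot problems. Theorem 3 gives the asymptotic bias for any substitute density bounded away from zero.

The results do not cover linear adjustment costs, constraints on the position or dependent sampling of siblings. Nor do they cover schemes which inspect a subtree and then retain it, as the algorithms of [4] may do. The linear case is the natural next step. There $h$ has kinks, so even the order of the least bias may change.

## References

1. K. Back and S. R. Pliska, *The shadow price of information in continuous time decision problems.* — Stochastics, **22** (1987), 151–186.
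2. P. Bank, Y. Dolinsky, and M. Rásonyi, *What if we knew what the future brings? Optimal investment for a frontrunner with price impact.* — arXiv:2108.04291.
3. J.-M. Bismut, *Conjugate convex functions in optimal stochastic control.* — J. Math. Anal. Appl., **44** (1973), 384–404.
4. M. A. H. Dempster, *Sequential importance sampling algorithms for dynamic stochastic programming.* — Zap. Nauchn. Semin. POMI, **312** (2004).
5. M. A. H. Dempster and R. T. Thompson, *EVPI-based importance sampling solution procedures for multistage stochastic linear programmes on parallel MIMD architectures.* — Annals of Operations Research, **90** (1999), 161–184.
6. M. Fukasawa, *Asymptotically efficient discrete hedging.* — In: Stochastic Analysis with Financial Applications, Birkhäuser, Basel (2011), pp. 331–346.
7. N. Guo and V. Kostina, *Optimal causal rate-constrained sampling of the Wiener process.* — arXiv:1909.01317.
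8. A. Javeed and J. Milz, *Sampling error in time-discretized stochastic optimal control.* — arXiv:2611.31632.
9. J. Keutchayan, D. Munger, and M. Gendreau, *On the scenario-tree optimal-value error for stochastic programming problems.* — Mathematics of Operations Research, **45** (2020), 1572–1595.
10. D. Kuhn, *An information-based approximation scheme for stochastic optimization problems in continuous time.* — Mathematics of Operations Research, **34** (2009), 428–444.
11. J.-P. Lepeltier and J. San Martín, *Backward stochastic differential equations with continuous coefficient.* — Statist. Probab. Lett., **32** (1997), 425–430.
12. R. Lyons, R. Pemantle, and Y. Peres, *Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes.* — Annals of Probability, **23** (1995), 1125–1138.
13. W.-K. Mak, D. P. Morton, and R. K. Wood, *Monte Carlo bounding techniques for determining solution quality in stochastic programs.* — Operations Research Letters, **24** (1999), 47–56.
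14. V. I. Norkin, G. Ch. Pflug, and A. Ruszczyński, *A branch and bound method for stochastic global optimization.* — Mathematical Programming, **83** (1998), 425–450.
15. G. Ch. Pflug and A. Pichler, *Approximation of multistage stochastic processes.* — arXiv:2611.35763.
16. M. M. C. R. Reaiche, *A note on sample complexity of multistage stochastic programs.* — Operations Research Letters, **44** (2016), 430–435.
17. R. T. Rockafellar and R. J.-B. Wets, *Nonanticipativity and $L^1$-martingales in stochastic optimization problems.* — Mathematical Programming Studies, **6** (1976).
18. A. Shapiro, *On complexity of multistage stochastic programs.* — Operations Research Letters, **34** (2006), 1–8.
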